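\documentclass[leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\hR}{\widehat R_n}
\newcommand{\us}{\underline s}
\newcommand{\cR}{\mathcal R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cC}{\mathcal C}
\newcommand{\bG}{\mathbb G}
\newcommand{\bL}{\mathbb L}
\newcommand{\T}{^{\top}}
\allowdisplaybreaks

\begin{document}
\title{Spectral properties of high dimensional sample correlation matrices under ill-conditioned rescaling}
\author{Claude}
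\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\hR$ be a sample correlation matrix whose dimension is proportional to the sample size $n$, and let $R$ be its population counterpart. Chen, Zheng and Zou proved a central limit theorem (CLT) for linear spectral statistics (LSS) of $\hR M$ when $R$, $M$ and $M^{-1}$ have bounded norms. We prove the CLT when $RM$ has bounded eigenvalues and $m=\|R\|(1+\|M\|)=o(n/\log n)$, and show that this rate cannot be improved. For $M=R^{-1}$, $m$ is of the order of the condition number of $R$. Elliptical and independent component data, smooth test functions and several possibly singular matrices $M$ are covered. A new variance term appears when $m$ reaches the order $\sqrt n$. For independent components and $m=O(n^\gamma)$ we use $8/(2-\gamma)$ moments, which is optimal for $0<\gamma<1/2$. The results are applied to testing a nearly singular correlation matrix.
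\end{abstract}

\noindent\textbf{Keywords.} Sample correlation matrix, linear spectral statistics, central limit theorem, condition number, elliptical structure, independent component structure.

\section{Introduction}

Correlation matrices describe dependence without reference to units of measurement. Let $\mathbf y_1,\dots,\mathbf y_n$ be i.i.d.\ $p$-dimensional observations with covariance matrix $\Sigma$ and sample mean $\bar{\mathbf y}$, and let $S_n=(n-1)^{-1}\sum_j(\mathbf y_j-\bar{\mathbf y})(\mathbf y_j-\bar{\mathbf y})\T$. The population and sample correlation matrices are
\[
R=[\diag\Sigma]^{-1/2}\Sigma[\diag\Sigma]^{-1/2},\qquad
\hR=[\diag S_n]^{-1/2}S_n[\diag S_n]^{-1/2}.
\]

The \emph{limiting spectral distribution} (LSD) of $\hR$ was found by \cite{J} for $R=I$ and by \cite{EK} for $R$ of bounded norm. For the \emph{central limit theorem} (CLT) of \emph{linear spectral statistics} (LSS), \cite{GHPY} treated $R=I$, and \cite{LPXZ} identified the exact tail condition in that case. A general $R$ was allowed by \cite{MV} for Gaussian data and by \cite{YZZ} for elliptical and independent component data.

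Rescaled matrices $\hR M$ arise in testing $H_0:R=R_0$, for instance through $T_1=\tr(\hR R_0^{-1}-I)^2$. The case $M=R^{-1}$ was studied by \cite{YLTZ}, assuming that several normalized functionals of $R$ and $R^{-1}$ converge. The closest work to ours is that of Chen, Zheng and Zou \cite{CZZ}. They obtained the joint CLT for several general matrices $M$, with analytic test functions and with $\|R\|$, $\|M\|$ and $\|M^{-1}\|$ bounded. For the log determinant, \cite{PHK} assumed bounded $\|R\|$ and $\|R^{-1}\|$, and \cite{Z} recently removed both bounds for Gaussian data. That statistic is special, because $M$ only adds a constant to it.

Other statistics are sensitive to ill-conditioning. Consider the following scenario.
\begin{itemize}
\item \emph{Nearly collinear triples.} Let $\Pi=I_3-\mathbf 1\mathbf 1\T/3$ and
\begin{equation}\label{triple}
R_\epsilon=\tfrac{\epsilon}{3}\mathbf 1\mathbf 1\T+\tfrac{3-\epsilon}{2}\Pi,\qquad R=\diag(R_\epsilon,\dots,R_\epsilon),\qquad M=R^{-1}.
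\end{equation}
\end{itemize}
Here $RM=I$ for every $\epsilon$. However, the errors of order $n^{-1/2}$ in the sample variances are magnified by $\epsilon^{-1/2}$. As $\epsilon$ decreases, they first make the bias of an LSS diverge, then change its variance, and finally destroy its normality. The expansion of \cite{CZZ}, which keeps these errors up to second order, is then insufficient.

This paper determines how much ill-conditioning the CLT tolerates, in terms of
\[
m=\|R\|(1+\|M\|).
\]
Assume that $RM$ has bounded eigenvalues. We prove the joint CLT for $m=o(n/\log n)$, with formulas for the mean and covariance, both of which may diverge. The formulas have closed forms for $m=o(n^{1/2})$ (mean) and $m=o(n^{2/3})$ (covariance). The scenario \eqref{triple} shows that the rate $o(n/\log n)$ is optimal and that a new variance term appears at $m\asymp\sqrt n$. The setting of \cite{CZZ} is contained in the case $m=O(1)$. Even there we need neither invertibility of $M$, nor analyticity, nor the logarithmic factor in their fourth moment condition.

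The proof keeps the sample variances inside the deterministic equivalent. We show that their dependence on the sample covariance matrix adds only a nonrandom shift, and then prove a CLT for the resulting function of the sample variances. Random population matrices independent of the sample were considered in \cite{LL}. Several tools are borrowed. We use the martingale method of \cite{BS}, and handle smooth test functions and nonconvergent variances as in \cite{NY}. The block linearization is in the spirit of \cite{KY}, and Lemma~\ref{fixed} uses a discrete form of the method of characteristics \cite{SW}. Step~1 of Section~\ref{sep} imitates the $L^2$ bound for Skorokhod integrals \cite{N}. Deducing normality from a small Hessian is the idea of second order Poincar\'e inequalities \cite{C}; martingale versions of such arguments are related to \cite{EMZ}.

Section 2 gives the assumptions and the LSD. Sections 3 and 4 state the CLT under the two structures, and Section 4 also treats optimality. Section 5 gives the joint law, Section 6 an application, and Section 7 the proofs.

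\section{Limiting spectral distribution of $\hR M$}

Throughout, $\mathbf y_j=\E\mathbf y_j+\Gamma x_j$, where $\Gamma$ is a nonrandom $p\times p$ matrix without zero rows. Put $G=[\diag\Sigma]^{-1/2}\Gamma$, so that $R=GG\T$.

\begin{assumption}[elliptical structure]
$x_j=\rho_j\mathbf u_j$, where $\mathbf u_j$ is uniform on the unit sphere and independent of $\rho_j\ge0$. Moreover $\E\rho_j^2=p$, $\E\rho_j^4=p^2+\tau p+o(p)$, and $\sup_p\E|(\rho_j^2-p)/\sqrt p|^{2+\varepsilon}<\infty$ for some $\varepsilon>0$.
\end{assumption}

\begin{assumption}[linear independent component structure]
The entries $x_{ij}$ are i.i.d.\ with a fixed law, $\E x_{11}=0$, $\E x_{11}^2=1$ and $\E x_{11}^4=3+\beta_x$. For some $\gamma\in[0,1]$,
\[
m=O(n^\gamma)\quad\text{and}\quad\E|x_{11}|^\nu<\infty,\qquad\nu=8/(2-\gamma).
\]
\end{assumption}

\begin{assumption}
$M$ is nonrandom and positive semidefinite, $\lambda_{\max}(RM)$ is bounded, and $m=o(n/\log n)$.
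\end{assumption}

\begin{assumption}
$y_n=p/n\to y\in(0,\infty)$.
\end{assumption}

\begin{assumption}
The real functions $g_1,\dots,g_N$ are $C^\infty$ in a neighbourhood of
\[
\mathcal I=\big[\liminf\lambda_{\min}(RM)(1-\sqrt y)_+^2,\ \limsup\lambda_{\max}(RM)(1+\sqrt y)^2\big].
\]
\end{assumption}

Let $H_n$ be the empirical spectral distribution (ESD) of $RM$. As usual, $F^{y,H}$ is the law with Stieltjes transform $s$, where $\us=-(1-y)/z+ys$ is the solution in $\mathbb C^+$ of
\begin{equation}\label{MP}
z=-\frac1{\us}+y\int\frac{t\,dH(t)}{1+t\us},\qquad z\in\mathbb C^+ .
\end{equation}

\begin{theorem}\label{lsd}
Let Assumption 1 or 2 hold, together with Assumptions 3--4. The L\'evy distance between the ESD of $\hR M$ and $F^{y_n,H_n}$ tends to zero in probability. Every neighbourhood of $\mathcal I$ contains all eigenvalues of $\hR M$ with probability tending to one.
\end{theorem}

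\section{Central limit theorem for LSS of $\hR M$ under elliptical structure}

Let $\hat\lambda_1,\dots,\hat\lambda_p$ be the eigenvalues of $\hR M$, zeros included, and put
\[
W(g)=\sum_{i=1}^pg(\hat\lambda_i)-p\int g\,dF^{y_{n-1},H_n},\qquad y_{n-1}=p/(n-1).
\]
A random vector $W$ is called \emph{asymptotically normal with mean $E_n$ and covariance $V_n$} if
\[
\E\exp\{ic_n\T(W-E_n)\}-\exp(-c_n\T V_nc_n/2)\to0
\]
whenever $c_n$ and $c_n\T V_nc_n$ are bounded. If $\liminf\lambda_{\min}(V_n)>0$, this gives $V_n^{-1/2}(W-E_n)\Rightarrow N(0,I)$.

By Theorem~\ref{lsd} we may modify $g$ away from $\mathcal I$ and take $g\in C_c^\infty(\mathbb R)$. Let $\tilde g$ be a compactly supported almost analytic extension with $\tilde g(\bar z)=\overline{\tilde g(z)}$. Then $\Delta\tilde g$ vanishes to infinite order on $\mathbb R$. Put
\[
\langle g,F\rangle=\frac1{2\pi}\int_{\mathbb C}\Re(\Delta\tilde g(z))F(z)\,d^2z,\qquad\text{so that}\quad g(t)=\langle g,\log|t-\cdot|\rangle .
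\]
Kernels are extended to $\mathbb C^-$ by conjugation, and we write $F_g=\langle g,F\rangle$ for matrix kernels. If $g$ is analytic near $\mathcal I$ and $F$ is analytic off $\mathcal I$, then $\langle g,F\rangle=(2\pi i)^{-1}\oint gF'\,dz$.

For $d\in[-\frac12,\frac12]^p$ let $M_d=(I+\diag d)^{-1/2}M(I+\diag d)^{-1/2}$. Let $H_d$ be the ESD of $RM_d$, and let $\us_d$ solve \eqref{MP} for $(y_n,H_d)$. Define
\begin{gather*}
\phi_g(d)=p\int g\,dF^{y_n,H_d},\qquad\cR_d=(I+\us_dRM_d)^{-1},\qquad Q_d=I-\cR_d,\\
\Theta(d)=-\frac1n\sum_{k=1}^p\frac{2(\cR_dR)_{kk}(Q_d)_{kk}+\beta_x\us_d\sum_iG_{ki}^2(\cR_dG)_{ki}(M_d\cR_dG)_{ki}}{1+d_k}.
\end{gather*}
The subscript is dropped when $d=0$. With $\circ$ the entrywise product, the elliptical structure enters through
\begin{equation}\label{parE}
\beta_x=0,\qquad\kappa(U,U')=(\tau-2)p^{-1}\tr U\tr U',\qquad\Omega=2R\circ R .
\end{equation}
Further put
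\begin{gather*}
J=\us\,G\T M\cR G,\qquad a(z_1,z_2)=n^{-1}\tr J(z_1)J(z_2),\\
E^0=\tfrac12\log(1-a(z,z))-\tfrac1{2n}\kappa(J,J),\qquad V^0(g,g')=\langle g\otimes g',-2\log(1-a)-2a\rangle .
\end{gather*}
Finally, let $S=n^{-1}\sum_jx_jx_j\T$ and $\hat d_k=(n-1)(S_n)_{kk}/(n\Sigma_{kk})-1$, with $\hat d$ reset to $0$ if $\max_k|\hat d_k|>\frac12$. A star denotes moments under the truncated law of Section~\ref{prep}.

\begin{theorem}\label{cltE}
Under Assumptions 1 and 3--5, $(W(g_1),\dots,W(g_N))$ is asymptotically normal with mean and covariance given by
\begin{align}
E_n(g)&=\E^*\phi_g(\hat d)-\phi_g(0)+\big\langle g,\ E^0-n^{-1}\tr J+\E^*\Theta(\hat d)\big\rangle,\label{En}\\
V_n(g,g')&=V^0(g,g')+\Cov^*\big(\phi_g(\hat d)+\tr J_gS,\ \phi_{g'}(\hat d)+\tr J_{g'}S\big).\label{Vn}
\end{align}
\end{theorem}

The starred moments involve only the sample variances and linear functions of $S$. To evaluate them, let $\zeta_k=(\cR Q)_{kk}$ and
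\begin{align*}
B&=J-G\T\diag(Q)G,\\
\cH&=\tfrac32\diag(Q)+\tfrac12\us\,(\cR R)\circ(M\cR)-\tfrac12Q\circ Q\T-\frac{\zeta\zeta\T}{n(1-a(z,z))}.
\end{align*}

\begin{theorem}\label{closed}
Let Assumptions 1 and 3--5 hold.

(1) If $m=o(n^{2/3})$, then $V_n$ may be replaced by
\begin{equation}\label{Vo}
V_n^\circ(g,g')=V^0(g,g')+\frac{2\tr B_gB_{g'}+\kappa(B_g,B_{g'})}{n}+\frac{\tr(\cH_g\Omega\cH_{g'}\Omega)}{2n^2}.
\end{equation}

(2) If $m=o(n^{1/2})$, then the last term of \eqref{Vo} tends to zero, and
\begin{equation}\label{Eo}
E_n(g)=\big\langle g,\ E^0+\Theta(0)+\tfrac1{2n}\tr\cH\Omega\big\rangle+o(1).
\end{equation}
\end{theorem}

\begin{example}\label{ex}
Let $M=R^{-1}$, $m=o(n^{1/2})$ and $g_\ell(x)=x^\ell$. Put $b_R=n^{-1}\sum_{k,l}R_{kl}^3(R^{-1})_{kl}$ and $c_R=n^{-1}\tr R^2$; these need not be bounded. Up to $o(1)$,
\begin{gather*}
E_n(g_1)=\tfrac12(b_R-y_n),\qquad E_n(g_2)=(2+y_n)(b_R-y_n)+(\tau-3)y_n,\\
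V_n^\circ(g_1,g_1)=2(c_R-y_n),\qquad V_n^\circ(g_1,g_2)=4(1+y_n)(c_R-y_n),\\
V_n^\circ(g_2,g_2)=4y_n^2+8(1+y_n)^2(c_R-y_n).
\end{gather*}
\end{example}

\begin{remark}
These covariances agree with Example 3.1 in the arXiv version of \cite{CZZ}. The means agree with it for $R=I$, but not in general: the mean printed there for $g_1$ is smaller by $\lim(\tr R^{-1}-p)/n$. Our value matches the classical Gaussian bias $-R_{kl}(1-R_{kl}^2)/(2n)$ of a sample correlation coefficient. No formula of \cite{CZZ} is used below.
\end{remark}

\section{Central limit theorem for LSS of $\hR M$ under linear independent component structure}

\begin{theorem}\label{cltL}
Under Assumptions 2--5, the conclusions of Theorems~\ref{cltE} and \ref{closed} hold with \eqref{parE} replaced by
\[
\beta_x=\E x_{11}^4-3,\quad\kappa(U,U')=\beta_x\sum_iU_{ii}U'_{ii},\quad\Omega=2R\circ R+\beta_x(G\circ G)(G\circ G)\T .
\]
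\end{theorem}

Thus four moments suffice for bounded $m$, and eight suffice in the whole range. The next result shows that the conditions cannot be relaxed in general. In \eqref{triple}, take $\Gamma$ block diagonal, the columns of each block being scaled eigenvectors of $R_\epsilon$, the first proportional to $(1,-1,0)\T$. Here $m\asymp1/\epsilon$. Gaussian data have both structures.

\begin{proposition}\label{sharp}
Let $g_1(x)=x$.

(1) For Gaussian data and $\epsilon=c\log n/n$, $\lambda_{\max}(\hR M)\ge1+1/(16c)-o_P(1)$. Hence Theorems~\ref{lsd}, \ref{cltE} and \ref{cltL} fail if $o(n/\log n)$ is replaced by $O(n/\log n)$.

(2) For Gaussian data, $R=\diag(R_{1/n},I_{p-3})$ and $M=R^{-1}$, $W(g_1)\Rightarrow\frac3{16}\chi^2_2$.

(3) For Gaussian data and $\epsilon=n^{-1/2}$, the last term of $V_n^\circ(g_1,g_1)$ tends to $3y/64$.

(4) Let $0<\gamma<1/2$, $\epsilon=n^{-\gamma}$ and $\mathrm P(|x_{11}|>t)\sim ct^{-\nu}$. Then $V_n^\circ(g_1,g_1)$ is bounded, but no centering makes $W(g_1)$ asymptotically normal with bounded variance.
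\end{proposition}

\section{Joint limiting distribution of LSS of $\hR M_1,\dots,\hR M_N$}

Attach a matrix $M_\ell$ to each $g_\ell$, repetitions being allowed, and let $W_\ell(g_\ell)$ be the corresponding statistic.

\begin{theorem}\label{joint}
Suppose that Assumption 1 or 2 holds, with $m=\|R\|(1+\max_\ell\|M_\ell\|)$, and that each pair $(M_\ell,g_\ell)$ satisfies Assumptions 3--5. Then $(W_1(g_1),\dots,W_N(g_N))$ is asymptotically normal with mean \eqref{En} and covariance \eqref{Vn}. Every object paired with $g_\ell$, including the corresponding factor $J$ in $a(z_1,z_2)$, is computed from $M_\ell$. The closed forms \eqref{Vo} and \eqref{Eo} hold in the ranges of Theorem~\ref{closed}.
\end{theorem}

\section{An application}

We test $H_0:R=R_0$ by $T_1=\tr(\hR R_0^{-1}-I)^2$. Write $\operatorname{cond}(R_0)=\|R_0\|\|R_0^{-1}\|$ and $g(x)=(x-1)^2$.

\begin{theorem}\label{app}
Let $H_0$ and Assumptions 1 and 4 hold.

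(1) If $\operatorname{cond}(R_0)=o(n/\log n)$, then $\{T_1-py_{n-1}-E_n(g)\}/V_n(g,g)^{1/2}\Rightarrow N(0,1)$.

(2) If $\operatorname{cond}(R_0)=o(n^{1/2})$, then $(T_1-\mu_1)/\sigma_1\Rightarrow N(0,1)$, where
\[
\mu_1=py_{n-1}+(1+y_n)(b_R-y_n)+(\tau-3)y_n,\qquad\sigma_1^2=4y_n^2+8y_n^2(c_R-y_n).
\]
\end{theorem}

For example, the autoregressive matrix $R_0=(\alpha^{|k-l|})$, $0<\alpha<1$, has condition number at most $4(1-\alpha)^{-2}$. Part (1) applies when $1-\alpha\gg(\log n/n)^{1/2}$, and part (2) when $1-\alpha\gg n^{-1/4}$. Bounded norms would require $\alpha$ to stay away from one.

\section{Proofs}

We treat both structures together. Theorem~\ref{joint} contains Theorems~\ref{cltE}, \ref{closed} and \ref{cltL}.

\subsection{Preparatory work}\label{prep}

Put $r=\|R\|$ and $\mu=1+\max_\ell\|M_\ell\|$, so that $m=r\mu$. We write $|\cdot|_k$ for $\ell^k$ norms, $|\cdot|=|\cdot|_2$, $\|\cdot\|_k$ for Schatten norms and $\|\cdot\|_{L^k}$ for moment norms. The rows of $G$ and $(M/\mu)^{1/2}$, as column vectors, are $G_k$ and $L_k$. Thus $|G_k|=1$ and $|L_k|\le1$. Let $q(U)=x\T Ux-\tr U$, and write $q_j$ when $x=x_j$.

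\subsubsection{Truncation}

In the linear case choose $\eta_n\to0$, $\eta_n\ge1/\log n$, such that
\[
\eta_n^{-\nu}\E|x_{11}|^\nu1\{|x_{11}|>\eta_nn^{2/\nu}\}\to0 .
\]
Condition on $\max|x_{ij}|\le\eta_nn^{2/\nu}$ and standardize the entries. In the elliptical case put $\eta_n=1/\log n$, condition on $\max|\rho_j^2/p-1|\le\eta_n$, and rescale so that $\E\rho_j^2=p$. This defines the truncated law.

The conditioning events have probability tending to one, by Markov's inequality. Conditioning preserves independence, and standardizing does not change $\hR$. We therefore work under the truncated law and omit the star.

For symmetric $U,U'$, the form $\cC(U,U')=\E q(U)q(U')$ equals
\begin{equation}\label{C}
2\tr UU'+\beta_n\sum_iU_{ii}U'_{ii}\qquad\text{or}\qquad2(1+\delta_n)\tr UU'+\delta_n\tr U\tr U'
\end{equation}
in the two cases. Here $\beta_n=\beta_x+o(n^{-\gamma})$, by the choice of $\eta_n$, and $\delta_n=\E\rho^4/(p(p+2))-1=(\tau-2+o(1))/p$.

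Let $\omega=1$ in the elliptical case and $\omega=\E x_{11}^8\le C\eta_n^{8-\nu}n^{2-2\gamma}$ in the linear case. For unit vectors $w$,
\begin{equation}\label{mom}
\omega m^2=o(n^2),\quad\E|q(U)|^2\le C\|U\|_2^2,\quad\E|w\T x|^4\le C,\quad\E|w\T x|^8\le C\omega .
\end{equation}
Define $\xi\in(\mathbb R^2)^p$ by $\xi_k=((G_k\T x)^2-1,\ G_k\T x)$. Since $\|R\circ R\|\le r$,
\begin{equation}\label{xi}
\|\Cov\xi\|\le Cr,\qquad\E|\xi_k|^2\le C,\qquad\E|\xi_k|^4\le C\omega .
\end{equation}
Put $h_j=\xi(x_j)/n$, $\theta=\sum_jh_j$ and $\theta^j=\theta-h_j$. A generic $h_j$ is written $h$, with components $h(k)$.

Fix $\lambda\in C_c^\infty(\mathbb R^2)$ equal to $(1+t_1-t_2^2)^{-1/2}$ near $0$, and let
\[
A(t)=M^{1/2}\diag(\lambda(t_k))G,\qquad t\in(\mathbb R^2)^p .
\]
When $|\theta|_\infty$ is small, $\hat d_k=\theta_{k1}-\theta_{k2}^2$, and $\hR M$ has the eigenvalues of $A(\theta)(S-\bar x\bar x\T)A(\theta)\T$. Since $G$ has unit rows and $\|\diag(w)G\|_4^4=\sum w_k^2w_l^2R_{kl}^2$,
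\begin{equation}\label{sch}
\|M^{1/2}\diag(w)G\|_k\le
\begin{cases}\sqrt\mu\,|w|_k,&1\le k\le2,\\ \sqrt\mu\,r^{1/4}|w|_4,&k=4,\\ \sqrt m\,|w|_k,&1\le k\le\infty.\end{cases}
\end{equation}
In particular $\|A(t)-A(0)\|\le C\sqrt m|t|_\infty$, while $\|A(0)\|^2=\lambda_{\max}(RM)\le C$.

\subsubsection{Probability estimates}

An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(n^{-D})$ for every $D$. W.o.p.\ the spectrum of $S$ lies in any given neighbourhood of $[(1-\sqrt y)_+^2,(1+\sqrt y)^2]$. For truncated independent entries this is \cite[(1.9a), (1.9b)]{BS}. In the elliptical case write $x_j=\rho_j\mathbf z_j/|\mathbf z_j|$ with $\mathbf z_j$ standard Gaussian, and use $\max_j|\rho_j/|\mathbf z_j|-1|=o(1)$ w.o.p. In particular $|x_j|^2\le Cn$ w.o.p.

\begin{lemma}\label{good}
There is $\epsilon_n\to0$ such that $|\sum_{j\in I}h_j|_\infty\le\epsilon_nm^{-1/2}$ w.o.p., uniformly in nonrandom sets $I$.
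\end{lemma}

\begin{proof}
Let $t=n/\sqrt m$, and let $X_j$ be a fixed coordinate of $\xi(x_j)$. In the linear case $|x_{ij}|\le C\eta_n\sqrt t$, and Bennett's inequality gives
\[
\mathrm P(|G_k\T x|^2>\eta_nt)\le2\exp(-c\eta_n^{-1/2}\log n).
\]
In the elliptical case $G_k\T x$ is sub-Gaussian. So $\max_j|X_j|\le\eta_nt$ w.o.p.

By \eqref{mom} and \eqref{xi}, $\E X_j^4\le Ct^4/n^2$, whence $\mathrm P(|X_j|>t/\log^2n)\le Cn^{-2}\log^8n$. W.o.p.\ at most $\eta_n^{-1/2}$ terms exceed this level, and they contribute at most $\eta_n^{1/2}t$. The sum of the other terms has mean $o(t)$. By Bernstein's inequality it deviates by $\epsilon t$ with probability at most $2\exp\{-c\min(\epsilon^2n/m,\epsilon\log^2n)\}$. As $n/m\gg\log n$, we may let $\epsilon\to0$ slowly.
\end{proof}

We use the Efron--Stein inequality in the following form, which follows from the martingale decomposition. If $F-F^{(i)}=X_i+X_i'$, where $F^{(i)}$ does not depend on the $i$th independent input, then
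\begin{equation}\label{ES}
\|F-\E F\|_{L^1}\le\Big(\sum_i\E|X_i|^2\Big)^{1/2}+2\sum_i\E|X_i'|.
\end{equation}
If all $X_i'=0$, the same holds with $L^2$ on the left.

\begin{lemma}\label{quartic}
Let $U_1,\dots,U_4$ be complex matrices with rows of norm at most $1$ and $\|U_l\|\le\sqrt r$. Let $\alpha$ be $U_1x\circ U_2x$ minus its mean, or $U_1x$. Define $\alpha'$ likewise from $U_3,U_4$. Let $\Xi=\alpha\T D\alpha'$ with $\|D\|\le1$.

(a) $\Var\Xi\le C\omega nr^2$.

(b) If $D$ is diagonal, then $\E|\Xi-\E\Xi|=o(n/\sqrt\mu)$, uniformly.

(c) The variables $Y^2/(\E Y^2+p^{-1}|\tr U|^2)$, where $Y=q(U)+w\T x$ with $U$ real symmetric and $w$ real, are uniformly integrable.
\end{lemma}

\begin{proof}
Consider the linear case. Replace $x$ in the $l$th factor by $x^{[l]}=(f_l(x_i)-\E f_l)_i$, where $\|f_l\|_{L^8}\le1$ and $x_i$ denotes, in this proof, a coordinate of $x$. The case $\alpha=U_1x$ is included by replacing $U_2x$ with the vector of ones. Let $u_{li}$ be the $i$th column of $U_l$ and $\sigma_i^2=\sum_l|u_{li}|^2$. Then $\sum_i\sigma_i^4\le Cnr$.

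A superscript $(i)$ means that all $i$th coordinates are set to zero. We have
\[
\alpha-\alpha^{(i)}=x_i^{[1]}u_{1i}\circ U_2x^{[2](i)}+x_i^{[2]}u_{2i}\circ U_1x^{[1](i)}+x_i^{[1]}x_i^{[2]}u_{1i}\circ u_{2i},
\]
and the length of this vector has $L^4$ norm at most $C\sigma_i$. Expand $\Xi-\Xi^{(i)}$, factor out the $i$th coordinates by independence, and then restore them in the remaining factors. This gives
\begin{multline*}
\|\Xi-\Xi^{(i)}\|_{L^2}\le C\big\{\sigma_i^2+\|u_{1i}\T(U_2x^{[2]}\circ D\alpha')\|_{L^2}\\
+\|u_{2i}\T(U_1x^{[1]}\circ D\alpha')\|_{L^2}+\|(u_{1i}\circ u_{2i})\T D\alpha'\|_{L^2}\big\},
\end{multline*}
plus three terms with the roles of $\alpha$ and $\alpha'$ exchanged. Schur's test gives $\|U_1\circ U_2\|\le\sqrt r$. Squaring and summing over $i$, we obtain
\[
\Var\Xi\le Cnr\big(1+\max_k\|(D\alpha')_k\|_{L^4}^2+\max_k\|(D\T\alpha)_k\|_{L^4}^2\big).
\]
Each $(D\alpha')_k$ is a centered bilinear or linear form whose coefficients have $\ell^2$ norm at most $\sqrt r$, and at most $1$ if $D$ is diagonal. Its $L^4$ norm is at most $C$ times that norm, by Burkholder's inequality. Homogeneity now proves (a).

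For diagonal $D$, the multilinear map $(f_1,\dots,f_4)\mapsto\Xi-\E\Xi$ thus has norm at most $C\sqrt{nr}$ from $(L^8)^4$ to $L^2$. By H\"older's inequality its norm from $(L^4)^4$ to $L^1$ is at most $Cn$. By the multilinear Riesz--Thorin theorem, its norm from $(L^\nu)^4$ to $L^{\nu/4}$ is at most $Cn(r/n)^{\gamma/2}\le Cn/\sqrt\mu$. Split the identity function into a bounded part and a part of small $L^\nu$ norm. Since $\sqrt{nr}=o(n/\sqrt\mu)$, (b) follows.

In the elliptical case $x=t\mathbf z$ with $t=\rho/|\mathbf z|$, and
\[
|\Xi(x)-\Xi(\mathbf z)|\le C|t-1|(1+t)^3\Big(p+\sum_l|U_l\mathbf z|_4^4\Big).
\]
The right side has $L^2$ norm $O(\sqrt n)$, so (a) and (b) follow from the Gaussian case.

For (c), if the entries take only two values, then $\|Y\|_{L^4}\le C\|Y\|_{L^2}$ by hypercontractivity. For any other entry law, $\E Y^2\ge c(\|U\|_2^2+|w|^2)$. Cutting the entries at a large constant then splits $Y/\|Y\|_{L^2}$ into a part bounded in $L^4$ and a part small in $L^2$. In the elliptical case,
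\[
Y=\rho^2(\mathbf u\T U\mathbf u-p^{-1}\tr U)+\rho\,w\T\mathbf u+(\rho^2-p)p^{-1}\tr U
\]
is an orthogonal decomposition. The first two terms have comparable $L^2$ and $L^4$ norms, and Assumption 1 controls the third.
\end{proof}

\subsubsection{Linearization and conventions}

Let $z\in\mathbb C^+$ be bounded and $v=\Im z$. We write $X\lesssim Y$ for $|X|\le Cv^{-C}Y$, and allow the same factor in $O(\cdot)$ and $o(\cdot)$. Such factors are harmless under $\langle g,\cdot\rangle$. Pathwise bounds are meant to hold w.o.p. All quantities below are surely bounded by $(n/v)^C$, so exceptional events are negligible in expectations, and w.o.p.\ in conditional expectations.

Let $A$ be real, and let $X$ be a real positive semidefinite matrix plus $cI$, where $\Im c\le0$ and $\Im(c/z)\le0$. Put $\ell(X,A)=\log|\det(AXA\T-z)|$ and
\[
\bL=\begin{pmatrix}-z&A&0\\A\T&0&-I\\0&-I&X\end{pmatrix},\qquad\bG(X,A)=\bL^{-1}.
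\]
By Schur's formula, $\bG$ is symmetric, $\|\bG\|\lesssim1$ for bounded $X$ and $A$, and
\begin{equation}\label{blocks}
\bG_{31}=A\T(AXA\T-z)^{-1},\qquad K:=\bG_{33}=\bG_{31}A,\qquad\bG_{32}=KX-I.
\end{equation}
Both $\Im K$ and $\Im(zK)$ are positive semidefinite. Hence
\[
\beta=(1+x\T Kx/n)^{-1}\quad\text{and}\quad\hat b=(1+\tr K/n)^{-1}
\]
are bounded by $|z|/v$. With $\hat x=(0,0,x)$, adding $xx\T/n$ to $X$ changes
\begin{equation}\label{rk1}
\ell\ \text{ by }\ \log|1+x\T Kx/n|,\qquad\bG\ \text{ by }\ -n^{-1}\beta\,\bG\hat x\hat x\T\bG .
\end{equation}

\subsection{Nonrandom rescaling and proof of Theorem~\ref{lsd}}

This subsection concerns ordinary sample covariance matrices. Its content is essentially known \cite{BS,NY,HLLZ,ZBY}, but we need it in a uniform, joint form.

Fix a nonrandom $A$ with $\|A\|\le C$. Let $H$ be the ESD of $T=A\T A$, let $\us$ solve \eqref{MP} for $(y_n,H)$, and put
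\[
b=-z\us,\qquad\bar K=K(bI)=T(bT-z)^{-1},\qquad u=n^{-1}\tr\bar K,\qquad J=b\bar K .
\]
Equation \eqref{MP} reads $b=1/(1+u)$. For $A=A(0)$, $J$ is the matrix of Section 3. In general, define $a$ and $E^0$ from $J$ as there. Let
\[
\Phi(A)=\log\det(bT-z)-n\log b+n(b-1).
\]
This expression is stationary in $b$. Differentiating in $z$ and letting $z\to i\infty$ gives $\Re\Phi=p\int\log|t-z|\,dF^{y_n,H}(t)$. Treating $n$ as continuous, $\partial_n\Phi=b-1-\log b$, and $\partial_nb\lesssim1/n$ by \eqref{MP}. Since $1-b=n^{-1}\tr J$,
\begin{equation}\label{subst}
p\int\log|t-z|\,dF^{y_{n-1},H}(t)=\Re[\Phi+\log b+n^{-1}\tr J]+O(1/n).
\end{equation}
Interpolate between $bI$ and $S$ by
\[
X_k=n^{-1}\sum_{j\le k}x_jx_j\T+(1-k/n)bI,\qquad K_k=K(X_{k-1}-bI/n).
\]
Then $K_k$ depends only on $x_1,\dots,x_{k-1}$, and $\|K_k-K(X_{k-1})\|\lesssim1/n$.

\begin{lemma}\label{fixed}
The following hold uniformly in $A$, $k$ and nonrandom $U$.

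(a) $\|\tr U(\bG(X_k)-\bG(bI))\|_{L^2}\lesssim n^{-1/2}\|U\|_2$.

(b) If primes refer to a second pair $(A',z')$, $z'\notin\mathbb R$, and $a=n^{-1}\tr JJ'$, then $(1-|a|)^{-1}\lesssim1$, $|a|<1$, and
\[
n^{-1}bb'\tr K_kK_k'=a/(1-ka/n)+o_{L^1}(1).
\]
Here powers of $1/|\Im z'|$ are also allowed in the bounds.

(c) $\ell(S,A)=\Re\big[\Phi+E^0+n^{-1}\sum_kq_k(bK_k)\big]+o_{L^1}(1)$.

(d) $1-\bar x\T K(S)\bar x=b+o_{L^1}(1)$.
\end{lemma}

\begin{proof}
(a) Write $\bG=\bG(X_k)$. A superscript $(j)$ denotes removal of $x_j$, and $\beta_j=(1+x_j\T K^{(j)}x_j/n)^{-1}$. Express $\tr U(\bG-\bG^{(j)})$ by \eqref{rk1}. Replacing its two quadratic forms by traces costs $O(\|U\|_2/n)$ in $L^2$. By \eqref{ES}, $\Var\tr U\bG\lesssim\|U\|_2^2/n$.

Put $\tilde u=n^{-1}\E\tr K$ and $\tilde b=1/(1+\tilde u)$. As $\Var\tr K\lesssim1$, we have $\|\beta_j-\tilde b\|_{L^2}\lesssim n^{-1/2}$ and $\|\E_{x_j}\beta_j-\tilde b\|_{L^1}\lesssim n^{-1}$. Let $t=k/n$, $c=t\tilde b+(1-t)b$ and $Y=(\bG U\bG(cI))_{33}$. The resolvent identity gives
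\[
\E\tr U(\bG-\bG(cI))=-\frac1n\sum_{j\le k}\E\big[(\beta_j-\tilde b)\{q_j(Y^{(j)})+\tr Y^{(j)}\}+\tilde b\tr(Y^{(j)}-Y)\big],
\]
which is $O(n^{-1/2}\|U\|_2)$. It remains to prove $\tilde u-u\lesssim1/n$.

By the last display, $\varepsilon=\tilde u-n^{-1}\tr K(cI)\lesssim1/n$. The resolvent identity also gives
\begin{equation}\label{stab}
(\tilde u-u)\{1-t\tilde bb\,n^{-1}\tr K(cI)\bar K\}=\varepsilon .
\end{equation}
The nonzero eigenvalues of $K(cI)$ are $(c-z/\lambda_i(T))^{-1}$, and $-\Im c\ge t|\tilde b|^2\Im\tilde u$. Hence
\[
n^{-1}\|K(cI)\|_2^2\,(t|\tilde b|^2\Im\tilde u+v/C)\le\Im\tilde u+|\varepsilon|,
\]
so $t|\tilde b|^2n^{-1}\|K(cI)\|_2^2\le1+O(1/n)$. The same computation at $b$ gives $n^{-1}\|J\|_2^2\le1-v^2/C$. By Cauchy--Schwarz, the braces in \eqref{stab} have modulus at least $v^2/C-O(1/n)$. Since $\tilde u-u\lesssim1$, the claim follows.

(b) The bound on $a$ follows from that on $\|J\|_2$. For $K=K(X_k)$, the resolvent identity gives
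\[
\frac{\tr KK'}n=\frac{\tr\bar KK'}n-\frac1{n^2}\sum_{j\le k}\big[\beta_jx_j\T K^{(j)}K'\bar Kx_j-b\tr KK'\bar K\big].
\]
Expand $K'$ by \eqref{rk1}, replace quadratic forms by traces, and use (a). For $Z=n^{-1}bb'\tr KK'$ this yields $Z=a+(k/n)aZ+O_{L^1}(n^{-1/2})$, proving (b). With (a) and \eqref{C} we also get
\begin{equation}\label{CK}
n^{-1}\cC(bK_k,b'K_k')=\frac{2a}{1-ka/n}+n^{-1}\kappa(J,J')+o_{L^1}(1).
\end{equation}

(c) Let $\varepsilon_k=n^{-1}\tr K_k-u=O_{L^2}(1/n)$. The increment $\ell(X_k)-\ell(X_{k-1})$ equals
\[
-\log|b|+\log|1+b\varepsilon_k+q_k(bK_k)/n|-\log|\det(I+bK_k/n)|.
\]
The reciprocals of the second argument and of the eigenvalues of $I+bK_k/n$ are $\lesssim1$; indeed $(I+bK_k/n)^{-1}=I-bK(X_{k-1})/n$. Taylor's formula and Lemma~\ref{quartic}(c) turn the increment into
\[
\Re\Big[-\log b-bu+\frac{q_k(bK_k)}n-\frac{q_k(bK_k)^2-\tr(bK_k)^2}{2n^2}\Big]+o_{L^1}(1/n).
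\]
Sum over $k$. By the law of large numbers for uniformly integrable martingale differences, $q_k(bK_k)^2$ may be replaced by $\cC(bK_k,bK_k)$. Now (b), \eqref{CK} and $\int_0^1a(1-ta)^{-1}dt=-\log(1-a)$ give (c).

(d) Let $\bar x_j=\bar x-x_j/n$ and $w_j=x_j\T K^{(j)}\bar x_j$, which is conditionally centered and $O_{L^4}(1)$. By \eqref{rk1},
\[
1-x_j\T K\bar x=\beta_j(1-w_j),\qquad\bar x\T K\bar x-\bar x_j\T K^{(j)}\bar x_j=n^{-1}\{1-\beta_j(1-w_j)^2\}.
\]
The first identity shows that the mean is $b+O(n^{-1/2})$. The second shows that the variance is $O(1/n)$.
\end{proof}

By (a), $|b(A)-b(A')|\lesssim\|A-A'\|+1/n$. The same bound follows for $E^0$.

\begin{proof}[Proof of Theorem~\ref{lsd}]
By Lemma~\ref{good}, $\|A(\theta)-A(0)\|\le C\epsilon_n$ w.o.p. The first assertion follows from Lemma~\ref{fixed}(a), since $\bar x\bar x\T$ has rank one. For the second it suffices to locate the spectrum of $S-\bar x\bar x\T$, and only the lower edge for $y<1$ needs an argument. Take $A=I$ and $t<(1-\sqrt y)^2$. By Vitali's theorem, Lemma~\ref{fixed}(d) extends in probability to $z=t$, where the limit $1/(1+u)$ is positive. Hence $S-tI-\bar x\bar x\T$ is positive definite with probability tending to one.
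\end{proof}

\subsection{Separating the sample variances}\label{sep}

\begin{proposition}\label{dec}
We have
\[
\ell(S,A(\theta))-\ell(S,A(0))=\Re\big[\Phi(A(\theta))-\Phi(A(0))+\E\Theta(\hat d)\big]+o_{L^1}(1).
\]
\end{proposition}

\begin{proof}
Let $x_1',\dots,x_n'$ be an independent copy of the sample, with corresponding $S'$ and $q_j'$. Put
\[
S^j=\frac1n\sum_{i<j}x_ix_i\T+\frac1n\sum_{i>j}x_i'x_i'^{\top},\qquad
D_j(t)=\log\left|\frac{1+x_j\T K(S^j,A(t))x_j/n}{1+x_j'^{\top}K(S^j,A(t))x_j'/n}\right| .
\]
By \eqref{rk1}, $\sum_jD_j(t)=\ell(S,A(t))-\ell(S',A(t))$. We shall prove
\begin{equation}\label{goal}
\sum_j[D_j(\theta)-D_j(0)]=\Re\,\E\Theta(\hat d)+o_{L^1}(1).
\end{equation}
The proposition follows by integrating out $S'$, using Lemma~\ref{fixed}(c) given $\theta$ and the continuity of $E^0$.

\emph{Step 1: $\sum_j[D_j(\theta^j)-D_j(0)]=o_{L^1}(1)$.} Write
\[
D_j=\log|1+q_j(\hat bK)/n|-\log|1+q_j'(\hat bK)/n|,
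\]
and let $Z_j=(\hat bK)(S^j,A(\theta^j))-(\hat bK)(S^j,A(0))$. Then $Z_j$ is independent of $(x_j,x_j')$, and $\|Z_j\|\lesssim\epsilon_n$. At the arguments involved, $f(w)=\log|1+w|-\Re w$ satisfies $|f(w)-f(w')|\lesssim|w-w'|(|w|+|w'|)$. Therefore
\[
D_j(\theta^j)-D_j(0)=\Re Y_j+O_{L^1}(\epsilon_n/n),\qquad Y_j=n^{-1}(q_j-q_j')(Z_j).
\]
For $i\ne j$, define $Z_j^i$ and $Y_j^i$ by removing the $i$th summand from both $S^j$ and $\theta^j$. Both $Y_j$ and $Y_j^i$ are centered in $(x_j,x_j')$, so $\E Y_i\overline{Y_j}=\E(Y_i-Y_i^j)\overline{(Y_j-Y_j^i)}$. Thus
\[
\E\Big|\sum_jY_j\Big|^2\le\frac C{n^2}\Big(\sum_j\E\|Z_j\|_2^2+\sum_{i\ne j}\E\|Z_j-Z_j^i\|_2^2\Big).
\]
Removing $h_i$ changes $Z_j$ by $O(\sqrt\mu|h_i|)$ in $\|\cdot\|_2$, by \eqref{sch}. Adding a summand to the first argument changes $K$ by the rank one matrix $\delta K=-\beta Kxx\T K/n$, and $\hat b$ by $-\hat b\hat b^+\tr(\delta K)/n$, where $\hat b^+$ is the new value. The resulting change of $\hat bK$ is a Lipschitz function of $A$ from $\|\cdot\|$ to $\|\cdot\|_2$, with constant $\lesssim1$. It therefore changes $Z_j$ by $O(\epsilon_n)$. So the last display is $O(\epsilon_n^2+\mu/n)=o(1)$.

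\emph{Step 2: the effect of $h_j$.} Let $(X,t)$ be independent of $(x_j,x_j')$ and built from partial sums as above. Let $\bG=\bG(X,A(t))$, and let $\delta\bL$ be the change of $\bL$ when $h=h_j$ is added to $t$. For $w=(w_1,w_2,w_3)$,
\[
|\delta\bL w|^2\le Cm\sum_k|h(k)|^2\big(|L_k\T w_1|^2+r^{-1}|G_k\T w_2|^2\big).
\]
Let $x\in\{x_j,x_j'\}$ and $\varrho=|\delta\bL\,\bG\hat x|$. By \eqref{mom}, \eqref{xi} and Cauchy--Schwarz, for nonrandom unit $w$,
\begin{equation}\label{rho}
\E|\delta\bL\,\bG w|^2\lesssim m/n^2,\qquad\E\varrho^2\lesssim m\sqrt\omega/n=o(1).
\end{equation}
Let $\varepsilon$ be the change of $x\T Kx$. The resolvent identity gives $\varepsilon\lesssim\sqrt n\varrho$ and $\varepsilon=-\hat x\T\bG\,\delta\bL\,\bG\hat x+O(\varrho^2)$. Since $\|\beta-\hat b\|_{L^2}\lesssim n^{-1/2}$, the change of $\log|1+x\T Kx/n|$ is
\[
\log|1+\beta\varepsilon/n|=\Re(\hat b\varepsilon/n)+o_{L^1}(1/n).
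\]
Next,
\[
\lambda(t_k+h(k))-\lambda(t_k)=n^{-1}\partial_1\lambda(t_k)\,q_j(G_kG_k\T)+O\big(\epsilon_nm^{-1/2}|h(k)|+|h(k)|^2\big).
\]
The remainder contributes $O_{L^1}(\epsilon_n+\sqrt{\mu\omega}/n)$ to $\varepsilon$. Hence
\[
\varepsilon=-\frac{2\sqrt\mu}n\sum_k\partial_1\lambda(t_k)\,q_j(G_kG_k\T)\,(x\T\bG_{31}L_k)(x\T\bG_{32}G_k)+o_{L^1}(1).
\]
In the difference between $x=x_j$ and $x=x_j'$, we may center the product of the last two factors. For $x=x_j'$ the centered expression is $O_{L^2}(\sqrt{\mu/n})$, by \eqref{mom} and \eqref{sch}. For $x=x_j$ it equals its conditional mean up to $o_{L^1}(1)$, by Lemma~\ref{quartic}(b). Computing this mean from \eqref{C}, we get
\begin{equation}\label{step2}
D_j(\theta)-D_j(\theta^j)=n^{-1}\Re\vartheta(S^j,\theta^j)+o_{L^1}(1/n),
\end{equation}
where
\[
\vartheta(X,t)=\frac{\sqrt\mu}n\sum_{(k,f)}\pi_{kf}\,\hat b\,\partial_1\lambda(t_k)\,(f\T\bG_{31}L_k)(f\T\bG_{32}G_k).
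\]
For each $k$, the vector $f$ runs through $G_k$, with weight $\pi_{kf}=-4$, and through the basis vectors $e_i$, with weights $-2\beta_xG_{ki}^2$. Replacing $\beta_n$ by $\beta_x$, or $\delta_n$ by $0$, has changed $\vartheta$ by $o(1)$.

\emph{Step 3: $\vartheta(S^j,\theta^j)=\E\Theta(\hat d)+o_{L^1}(1)$, uniformly in $j$.} The weights satisfy $\sum_f|\pi_{kf}|\le C$, and $\|\sum|\pi_{kf}|ww\T\|\le Cr$ for each choice $w=f,G_k,L_k$. For $w\in\{G_k,L_k\}$ and any matrix $U$, it follows that
\begin{equation}\label{frame}
\sum|\pi_{kf}||f\T Uw|\le Cr\|U\|_1,\qquad\sum|\pi_{kf}||f\T Uw|^2\le Cr\|U\|_2^2 .
\end{equation}
Start from $(X,t)$ independent of $(x_i,x_i')$. Let $\Delta_1$ be the increment caused by adding $xx\T/n$ to $X$, where $x\in\{x_i,x_i'\}$. Let $\Delta_2$ be that caused by adding $h=h_i$ to $t$. We claim
\begin{equation}\label{diffs}
\E|\Delta_1\vartheta|^2+\E|\Delta_2\vartheta|^2+\E|\Delta_1\Delta_2\vartheta|=o(1/n).
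\end{equation}
Each summand of $\vartheta$ is a function $F$, with derivatives $\lesssim1$, of
\[
Z=\big(n^{-1}\tr K,\ \partial_1\lambda(t_k),\ f\T\bG_{31}L_k,\ f\T\bG_{32}G_k\big).
\]
By \eqref{rk1} and \eqref{rho}, $\|\Delta_1Z\|_{L^2}\lesssim1/n$ and $\|\Delta_2Z\|_{L^2}\lesssim\sqrt m/n$. In particular $\E|\Delta_1\vartheta|^2\lesssim\mu/n^2$.

For derivatives in $t$, \eqref{sch} gives $\|\partial\bG[h]\|_2\lesssim\sqrt\mu|h|$ and $\|\partial^2\bG[h,h]\|_1\lesssim\mu|h|^2$. Then \eqref{frame} and Cauchy--Schwarz give $|\nabla\vartheta|\lesssim\mu\sqrt{r/n}$ and $\|\nabla^2\vartheta\|\lesssim m^{3/2}/n$. Since $\E|h|^4\le C\omega/n^2$, Taylor's formula and \eqref{xi} yield
\[
\E|\Delta_2\vartheta|^2\lesssim m^2/n^3+m^3\omega/n^4=o(1/n).
\]

For the mixed difference use $|\Delta_1\Delta_2F|\lesssim|\Delta_1Z||\Delta_2Z|+|\Delta_1\Delta_2Z|$. The first term contributes $O(m/n^2)$ to $\E|\Delta_1\Delta_2\vartheta|$. For the second, put $\chi=\bG\hat x$ and $\chi'=\Delta_2\chi$. Then $\Delta_1\Delta_2\bG=-n^{-1}\Delta_2(\beta\chi\chi\T)$, with $|\chi'|\lesssim\varrho$ and $\Delta_2\beta\lesssim\varrho/\sqrt n$. Placing $f$ and $w$ in the appropriate blocks,
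\[
n|f\T(\Delta_1\Delta_2\bG)w|\lesssim\frac{\varrho}{\sqrt n}|f\T\chi||w\T\chi|+|f\T\chi||w\T\chi'|+|f\T\chi'||w\T\chi|+|f\T\chi'||w\T\chi'|.
\]
The variables $f\T\chi$ and $w\T\chi$ are $O_{L^4}(1)$. Summed against $|\pi_{kf}|$, the right side therefore has expectation $\lesssim\sqrt{nr}\,\|\varrho\|_{L^2}+r\E\varrho^2\lesssim\sqrt{nr}$. It contributes $O(\sqrt m\,n^{-3/2})$ to $\E|\Delta_1\Delta_2\vartheta|$. Likewise $\E|\Delta_1\Delta_2\,n^{-1}\tr K|\lesssim n^{-3/2}$, which contributes $O(\sqrt\mu\,n^{-3/2})$. This proves \eqref{diffs}.

By \eqref{ES} and \eqref{diffs}, $\vartheta(S^j,\theta^j)$ equals its mean up to $o_{L^1}(1)$. Now replace $x_i$ by $x_i'$ in the first argument only, for one $i<j$ at a time. Since $\E\Delta_1\vartheta$ is the same for both vectors, each replacement changes the mean by two expected mixed differences, that is, by $o(1/n)$. Restoring the $j$th summands, we get $\E\vartheta(S^j,\theta^j)=\E\vartheta(S',\theta)+o(1)$.

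Given $\theta$, Lemma~\ref{fixed}(a) shows that $\vartheta(S',\theta)=\vartheta(bI,\theta)+O_{L^1}(\sqrt{\mu/n})$, with $b=b(A(\theta))$. At $X=bI$ we have $\hat b=b$, and \eqref{blocks} gives
\[
\bG_{31}=-z^{-1}(I+\us T)^{-1}A\T,\qquad\bG_{32}=-(I+\us T)^{-1}.
\]
Also $\partial_1\lambda=-\lambda^3/2$ and $G(I+\us T)^{-1}=\cR_{\hat d}G$. Substituting gives $\vartheta(bI,\theta)=\Theta(\hat d)$ w.o.p. This completes Step 3. Together with Step 1 and \eqref{step2}, it proves \eqref{goal}.
\end{proof}

Subtracting $\bar x\bar x\T$ from $S$ adds $\log|1-\bar x\T K(S,A(\theta))\bar x|$ to $\ell$. The reciprocal of this argument is $1+\bar x\T K(S-\bar x\bar x\T,A(\theta))\bar x\lesssim1$. By Lemmas~\ref{good} and \ref{fixed}(d), the added term is $\log|b(A(0))|+o_{L^1}(1)$. Combine this with Proposition~\ref{dec}, Lemma~\ref{fixed}(c) and \eqref{subst}, and apply $\langle g,\cdot\rangle$. With $b$ and $K_j$ computed from $A(0)$, we obtain
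\begin{equation}\label{exp}
W(g)-E_n(g)=\phi_g(\hat d)-\E\phi_g(\hat d)+\frac1n\sum_jq_j(\langle g,bK_j\rangle)+o_P(1).
\end{equation}

\subsection{Proof of asymptotic normality}

Let $c=c_n$ be bounded, with $c\T V_nc$ bounded. Using $M_\ell$ in the $\ell$th term, put
\[
\phi(t)=\sum_\ell c_\ell\langle g_\ell,\Re\Phi(A(t))\rangle,\qquad\bar J=\sum_\ell c_\ell J_{g_\ell},\qquad J_j=\sum_\ell c_\ell\langle g_\ell,bK_j\rangle .
\]
W.o.p., $\phi(\theta)=\sum_\ell c_\ell\phi_{g_\ell}(\hat d)$.

\emph{Derivatives of $\phi$.} The law $F^{y_n,H}$ is the free multiplicative convolution of $H$ with the Mar\v cenko--Pastur law \cite{MS}. So $\Re\Phi(A)=\Re\operatorname{Tr}\log(A\mathbf sA\T-z)$, where $\mathbf s$ is a Mar\v cenko--Pastur operator free from the $p\times p$ matrices and $\operatorname{Tr}$ extends their trace. Each derivative in $A$ is a finite sum of traces of products. In each product every direction occurs once, and the other factors have norm $\lesssim1$. For $|t|_\infty\le m^{-1/2}$, the chain rule, H\"older's inequality and \eqref{sch} give
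\begin{gather}
|\nabla\phi|_\infty\le C\sqrt\mu,\qquad\Big|\sum_k\partial\phi/\partial t_{k1}\Big|\le Cn,\label{d1}\\
\|\nabla^2\phi\|\le C\mu,\qquad|\partial^3\phi[h,h,h']|\le C\mu\sqrt m\,|h|_4^2|h'|,\label{d2}\\
|\partial^k\phi[h,\dots,h]|\le Cm^{k/2}|h|_k^k\qquad(k=3,4).\label{d3}
\end{gather}
For the third derivative in \eqref{d2}, assign exponent $4$ to each $h$ and $2$ to $h'$. For the second bound in \eqref{d1}, note that $\sum_k\partial A/\partial t_{k1}=-\frac12A(0)+O(1)$ in operator norm.

\emph{Martingale approximation.} Let $\E_j$ denote expectation given $x_1,\dots,x_j$. For every function $\psi$ satisfying \eqref{d2} and the polynomial bounds of our conventions,
\begin{equation}\label{mart}
\psi(\theta)-\E\psi(\theta)=\sum_j\E_{j-1}[\nabla\psi(\theta^j)]\cdot h_j+o_{L^2}(1).
\end{equation}
To see this, expand $\psi(\theta^j+h)$ to second order in $h=h_j$. By Lemma~\ref{quartic}(a), the quadratic term has conditional variance at most $Cm^2\omega/n^3=o(1/n)$. The remainder is at most $C\mu|h|_4^2$ if $|h|^2\le1/m$, and at most $C\mu|h|^2$ otherwise. As $\E|h|^2=o(1/m)$, its second moment is at most
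\[
C\mu^2(\E|h|_4^4+\Var|h|^2)\le Cm^2\omega/n^3 .
\]
Applying $\E_j-\E_{j-1}$ and summing proves \eqref{mart}.

By \eqref{exp} and \eqref{mart},
\[
c\T(W-E_n)=\sum_jU_j+o_P(1),\qquad U_j=n^{-1}\{q_j(J_j)+w_j\cdot\xi(x_j)\},
\]
where $w_j=\E_{j-1}\nabla\phi(\theta^j)$. The $U_j$ are martingale differences.

\emph{Conditional variances.} In the Hilbert space $L^2$ of a fresh observation $x$, define
\[
Y_j(t)=n^{-1/2}\Big\{q(\bar J)+\E\Big[\nabla\phi\Big(t+\sum_{i>j}h_i\Big)\Big]\cdot\xi\Big\},\qquad Y_j=Y_j\Big(\sum_{i<j}h_i\Big).
\]
Then
\[
n\E_{j-1}U_j^2=\|Y_j\|^2+\frac{\cC(J_j,J_j)-\cC(\bar J,\bar J)}n+\frac2nw_j\cdot\E_x[\xi\,q(J_j-\bar J)].
\]
By \eqref{mom} and \eqref{xi}, each coordinate of $\E_x[\xi q(U)]$ has the form $\tr U'U$ with $\|U'\|_2\le C$. So Lemma~\ref{fixed}(a) and \eqref{d1} make the last term $O_{L^1}(\sqrt{\mu/n})$. By \eqref{CK}, the average over $j$ of the middle term is $c\T V^0c+o_{L^1}(1)$. Since $V^0$ is bounded, \eqref{mart} gives
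\[
n^{-1}\sum_j\E\|Y_j\|^2=\Var(\phi(\theta)+\tr\bar JS)+o(1)=O(1).
\]

It remains to show that $\|Y_j\|^2$ concentrates. Put $\Psi_j=(1+\|Y_j\|^2)^{1/2}$, and fix all observations except the $i$th, $i<j$. Let $Y$ and $\dot Y$ be the value and derivative of $Y_j(\cdot)$ with $h=h_i$ omitted. By \eqref{xi} and \eqref{d2},
\[
\|\dot Y\|^2\le Cr\mu^2/n,\qquad\E\|Y_j-Y-\dot Yh\|^2\le C(r/n)\mu^2m\,\E|h|_4^4=o(1/n).
\]
For $Z=1+\|Y+\dot Yh\|^2$, conditionally on the other observations, \eqref{xi} and Lemma~\ref{quartic}(a) give
\[
\Var\sqrt Z\le\frac{\Var Z}{\E Z}\le C\,\frac{\|Y\|^2\|\dot Y\|^2r/n^2+\|\dot Y\|^4\omega r^2/n^3}{1+\|Y\|^2}\le C\Big(\frac{m^2}{n^3}+\frac{m^4\omega}{n^5}\Big).
\]
This is $o(1/n)$. By \eqref{ES}, $\Var\Psi_j\to0$ uniformly in $j$. Hence
\[
\E|\Psi_j^2-\E\Psi_j^2|\le4(\Var\Psi_j\cdot\E\Psi_j^2)^{1/2}=o(\E\Psi_j^2).
\]
We conclude that $\sum_j\E_{j-1}U_j^2=c\T V_nc+o_{L^1}(1)$.

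\emph{Lindeberg's condition.} By \eqref{xi} and \eqref{d1}, $\sigma_j^2:=1+n\E_{j-1}U_j^2\le Cm$ w.o.p., and the quadratic part of $nU_j$ has a matrix of trace $O(n)$. By Lemma~\ref{quartic}(c), the variables $nU_j^2/\sigma_j^2$ are conditionally uniformly integrable. On $\{|U_j|>\varepsilon\}$ they exceed $\varepsilon^2n/(Cm)\to\infty$. Therefore
\[
\sum_j\E U_j^21\{|U_j|>\varepsilon\}=o(1)\cdot n^{-1}\sum_j\E\sigma_j^2=o(1).
\]
The martingale CLT, applied along subsequences on which $c\T V_nc$ converges, proves asymptotic normality with mean \eqref{En} and covariance \eqref{Vn}. \qed

\subsection{Proof of the closed forms, Example~\ref{ex} and Theorem~\ref{app}}

Up to a function of $z$, $\Phi$ is the stationary value in $s$ of $\log\det(I+sRM_d)-n\log s-nzs$. At fixed $s$, the $d_k$-derivative of this function is $-(Q_d)_{kk}/(1+d_k)$, and at $d=0$
\[
\partial Q_{kk}/\partial d_l=-\tfrac12\{s(\cR R)_{kl}(M\cR)_{kl}+Q_{kl}\cR_{lk}\}.
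\]
At the stationary point, the mixed derivative in $(d_k,\log s)$ is $-\zeta_k$, and the second derivative in $\log s$ is $n(1-a(z,z))$. So the Hessian of $\Phi$ in $d$ is $\cH$.

Let $\bar Q,\bar B,\bar\cH$ be formed like $\bar J$. Since $d_k=t_{k1}-t_{k2}^2$,
\[
\nabla\phi(0)\cdot\theta+\tr\bar J(S-I)=n^{-1}\sum_jq_j(\bar B),\qquad\nabla^2\phi(0)=\bar\cH\oplus2\diag(\bar Q).
\]
Here $\tr\bar B=0$, $\|\bar B\|_2^2\le Cnm$ and $\|\bar\cH\|\le C\mu$. By \eqref{C}, the covariance matrix of $((G_k\T x)^2)_k$ differs from $\Omega$ by $o(n/m)$ in trace norm. These bounds allow us to use $\kappa$ and $\Omega$ in place of their truncated versions, at a cost of $o(1)$.

\emph{Covariance.} Let $\psi$ be $\phi$ minus its second order Taylor polynomial at $0$. It satisfies \eqref{d2}, and $|\nabla\psi(t)|\le C\mu\sqrt m|t|_4^2$. By \eqref{xi}, $\E|\theta|_4^4\le C(n^{-1}+\omega n^{-2})$, and likewise for $\theta^j$. So \eqref{mart} gives
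\[
\Var\psi(\theta)\le Cm^3n^{-1}(n^{-1}+\omega n^{-2})+o(1)=Cm^3/n^2+o(1).
\]
In the quadratic term, the diagonal part $\frac12\sum_jh_j\T\nabla^2\phi(0)h_j$ has variance $o(1)$, by Lemma~\ref{quartic}(a). The off-diagonal part is uncorrelated with $\sum_jq_j(\bar B)$. Its second block has variance at most $C\mu\tr R^2/n^2=o(1)$. Its first block has variance $\frac{n-1}{2n^3}\tr(\bar\cH\Omega)^2+o(1)$. This proves \eqref{Vo} for $m=o(n^{2/3})$. The last term of \eqref{Vo} is $O(m^2/n)$.

\emph{Mean.} Let $m=o(n^{1/2})$, and expand $\E\phi(\theta)$ to third order. The first order term vanishes. The second order term is $\frac1{2n}\tr\bar\cH\Omega+n^{-1}\tr\bar Q+o(1)$, and $\tr\bar Q=\tr\bar J$. By \eqref{d3}, the third order term is
\[
\tfrac n6\E\,\partial^3\phi(0)[h,h,h]=O\big(m^{3/2}n^{-1}\max_k\E|\xi_k|^3\big)=o(1).
\]
Indeed, $\E|\xi_k|^3$ is bounded, except in the linear case with $\nu<6$, where it is $o(n^{1-3\gamma/2})$. The remainder is $O(m^2\E|\theta|_4^4)=o(1)$. Finally, Lemma~\ref{fixed}(a) and the bound on $\nabla\vartheta$ in Step 3 give
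\[
\E\Theta(\hat d)-\Theta(0)=\E[\vartheta(S',\theta)-\vartheta(S',0)]+o(1)=O(\mu\sqrt{r/n}\,\E|\theta|)+o(1)=o(1).
\]
This proves \eqref{Eo} and completes the proof of Theorem~\ref{joint}. \qed

\begin{proof}[Proof of Example~\ref{ex} and Theorem~\ref{app}]
If $RM=I$, then $J=Q=wI$, where $w=\us/(1+\us)$ satisfies $z=1+y_n-w^{-1}-y_nw$. The rank one part of $\cH$ contributes $O(r/n)$ to \eqref{Eo}. The rest of the kernel is
\[
\tfrac12\log(1-y_nw^2)+\tfrac12(b_R-y_n)w+\tfrac12\{(5-\tau)y_n-b_R\}w^2 .
\]
Also $B=w(I-G\T G)$ and $a=y_nw(z_1)w(z_2)$. Expanding at infinity,
\[
\langle g_1,w\rangle=1,\qquad\langle g_2,w\rangle=2(1+y_n),\qquad\langle g_2,w^2\rangle=-2,
\]
and $\langle g_\ell,w^k\rangle=0$ for $k>\ell$. This gives the example.

For Theorem~\ref{app}, note that $m\le2\operatorname{cond}(R_0)$ and $T_1-py_{n-1}=W(g_2)-2W(g_1)$. Moreover $V_n(g,g)\ge V^0(g,g)=4y_n^2$, so we may divide by the standard deviation.
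\end{proof}

\subsection{Proof of Proposition~\ref{sharp}}

Fix a block. Let $\widehat R$, $\tilde S$ and $d$ be the corresponding parts of $\hR$, $S-\bar x\bar x\T$ and $(\theta_{k1}-\theta_{k2}^2)_k$. The number $Z=\mathbf 1\T\widehat R\mathbf 1/(3\epsilon)$ is a Rayleigh quotient of $R^{-1/2}\hR R^{-1/2}$. The block contributes $(1-\frac{2\epsilon}{3-\epsilon})(Z-1)$ to $W(g_1)$.

With $l_k=(1+d_k)^{-1/2}$, we have $\mathbf 1\T\widehat R\mathbf 1=(1+O(\|\tilde S-I\|))\,l\T R_\epsilon l$. Hence, as $\epsilon\to0$ and $\tilde S\to I$,
\begin{equation}\label{Z}
Z=(1+o(1))\{1+|\Pi d|^2/(8\epsilon)\}.
\end{equation}

(1) Here $\tilde S\to I$ in probability, uniformly over the blocks. The variable $n(d_1-d_2)$ is distributed as a sum of $n-1$ i.i.d.\ centered subexponential variables of variance $3+o(1)$. By Cram\'er's moderate deviation theorem, $\mathrm P\{(d_1-d_2)^2>\log n/n\}=n^{-1/6+o(1)}$. The blocks are independent, so with probability tending to one some block has $|\Pi d|^2\ge\log n/(2n)$. Now \eqref{Z} gives the stated bound.

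For small $c$ the bound lies to the right of $\mathcal I$. Take a smooth $g\ge0$ that vanishes near $\mathcal I$ and equals one from slightly below the bound onwards. The theorems would give $W(g)\to0$, whereas $\mathrm P(W(g)\ge1)\to1$.

(2) Since $2R_\epsilon\circ R_\epsilon\to\frac32I+\frac12\mathbf 1\mathbf 1\T$, we have $\sqrt n\,\Pi d\Rightarrow N(0,\frac32\Pi)$. Apply \eqref{Z} with $\epsilon=1/n$.

(3) Here $\cH_{g_1}=\frac32I+\frac12R\circ R^{-1}$, so each block of $\cH_{g_1}\Omega$ is $\frac3{8\epsilon}\Pi+O(1)$. The term in question is therefore $\frac1{2n^2}\cdot\frac{2p}3\cdot\frac{9n}{64}+o(1)\to3y/64$.

(4) The variance $V_n^\circ(g_1,g_1)$ is bounded because $B_{g_1}=I-G\T G$ has bounded norm and $m=o(n^{1/2})$. The block contributions are i.i.d.\ and tend to zero in probability, by \eqref{Z}.

Consider the event that exactly one $j$ has $x_{1j}^2\ge n\sqrt\epsilon$, and that this value is at most $2n\sqrt\epsilon$. Its probability is of order $n(n\sqrt\epsilon)^{-\nu/2}=1/n$. Given this event, the first block has $\tilde S=I+n^{-1}x_{1j}^2e_1e_1\T+O_P(n^{-1/2})$, so
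\[
d=\tfrac34n^{-1}x_{1j}^2(1,1,0)\T+o_P(\sqrt\epsilon),\qquad Z-1\ge\tfrac3{64}-o_P(1).
\]
Thus $\liminf p\,\mathrm P(Z-1>1/32)>0$. By the classical criterion for normal convergence of null arrays, no subsequence of $W(g_1)$ has a normal or degenerate limit after centering. \qed

\end{document}
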